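# First-order stability of exponential formulas and cone projections: a complete invariant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Formulas containing exponentials and logarithms are made numerically robust by rewriting, case distinctions and root-finding. We determine how far this can go for programs of fixed size in the standard model of rounding. A tensor, read off from any one formula for a function, bounds the rounding error of all such programs from below, even if their constants are tuned to the working precision. A correction step attains the bound to first order at almost every input, up to constant factors and the condition number. In this sense the projection onto the exponential cone can be computed stably in every component. In contrast, there is an intersection of one exponential and one quadratic cone in $\mathbb R^4$ onto which no such program projects stably, even normwise.

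**keywords:** *numerical stability, projection, exponential cone, lower bounds, Ax–Schanuel.*

## 1 Introduction

Conic optimization software relies on projections, both to measure infeasibility and to drive first-order methods. For the exponential cone,

$$K_{\exp}=\mathrm{cl}\{(t,s,r)\in\mathbb R^3\mid s>0,\ t\ge s\exp(r/s)\},$$

Friberg [9] showed that the projection of $v_0=(t_0,s_0,r_0)$ is either given by a closed-form rule or determined by a root of

$$h(\rho)=\frac{(\rho-1)r_0+s_0}{\rho^2-\rho+1}\,e^{\rho}-\frac{r_0-\rho s_0}{\rho^2-\rho+1}\,e^{-\rho}-t_0. \tag{1}$$

Similar reductions are now used for rescaled cones [18]. Friberg's implementation is generic in the floating-point type and adds heuristic formulas for extreme inputs. Its largest reported relative stationarity errors are about $10^{-8}$ in double precision and $4\cdot10^{-14}$ in quadruple precision, both far above the unit roundoff. Projection is nonexpansive, so conditioning does not explain the gap. Can such a loss always be removed by a better choice of formulas?

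The question is familiar outside optimization. The quotient $(e^x-1)/x$ is repaired by a well-known trick of Kahan [11, Section 1.14.1]. For $(e^x-1-x)/x^2$ one turns to series or contour integrals whose length grows with the precision [16]. For $x^\alpha$ one evaluates the logarithm in extra precision [4]. The failure to find a finite rewriting in the last two cases does not, however, show that none exists.

The problem addressed in this paper is to characterize the functions that have a stable program of fixed size. Programs may use arithmetic, square roots, `exp`, `log`, `expm1` and `log1p`, each with a relative error of at most $\varepsilon$. They may also branch, solve regular systems of equations, and use constants depending on $\varepsilon$. Stability means that, to first order in $\varepsilon$ and at almost every input, the error is within a fixed factor of that caused by rounding the input and output.

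The answer, Theorem 3.1, is given by a tensor $\theta(f)=\sum_j c_j\otimes y_j$. Here the $y_j$ are the exponents occurring in a formula for $f$, and $c_j$ is the sensitivity of the result to a relative change in $e^{y_j}$. In the case of one exponent the theorem says that $f$ has a stable program if and only if

$$|c|\,\mathrm{dist}(y,\Gamma)\le C\kappa$$

for some finite set $\Gamma\subset\mathbb R$ and constant $C$, where $\kappa$ is the condition number (4). Neither $(e^x-1-x)/x^2$ nor an irrational power has a stable program. The projection onto $K_{\exp}$ has one, but adding a single quadratic cone can destroy this property.

Previous work on rounding errors mostly concerns a given algorithm. We use the linearized analysis of Bauer [2]. The composition of stable algorithms is studied in [3], and tools such as Herbie [19] search heuristically for better formulas. Langlois [17] corrects a result by a linear combination of its rounding errors, obtained from special properties of IEEE arithmetic. Our correction has a similar form, but uses only residuals evaluated in working precision.

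The closest impossibility results are those of Demmel, Dumitriu and Holtz [5], who work in the same rounding model. They treat polynomials and ask for small relative error, so their obstructions lie near zeros, where the relative condition number is unbounded. Ours occur for well-conditioned problems. We are not aware of earlier lower bounds of this kind for programs with exponentials.

The invariance of $\theta$ rests on the differential forms of Ax [1] and Rosenlicht [20]; see [13] for their recent use in the theory of closed-form solutions. The shape of the result was suggested by the Dehn–Sydler theorem [14], where a tensor over $\mathbb Q$ is the only obstruction, besides volume, to rearranging a polyhedron.

The model and the invariant are defined in Section 2, and the criterion is stated in Section 3. Its two halves are proved in Sections 4 and 5. Section 6 applies it to projections.

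## 2 Programs and their invariant

A set or function is *definable* if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. This structure is o-minimal [21]. We use the standard consequences [6]: cell decomposition, existence of one-sided limits, uniform finiteness and definable choice. A *region* is a nonempty, connected, open, definable set. The letter $C$ denotes constants independent of the input.

### 2.1 The rounding model

Fix an integer $k\ge1$. The *library of order $k$* consists of $+,-,\times,/,\sqrt{\ }$, the functions $\log x$ and $\log(1+x)$, and the remainders

$$R_j(x)=e^x-\sum_{i<j}x^i/i!,\qquad 0\le j\le k.$$

The library of the introduction has order 1.

A *scheme* has inputs $a_1,\dots,a_n$, constants and unknowns, jointly called variables. It has as many equations as unknowns, each of the form

$$z_e=(1+\delta_e)\,g_e(x_e). \tag{2}$$

Here $g_e$ is in the library, $z_e$ is a variable, $x_e$ is one or two variables, and $\delta_e$ is a rounding error. One unknown, $\hat f$, is the output. A solution is *regular* if each $x_e$ is interior to the domain of $g_e$ and the Jacobian in the unknowns is nonsingular. Explicit formulas are triangular schemes. Other schemes model root-finding carried to convergence.

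A function $f$ is *given by a scheme* on a region $U$ if it is the output of a regular analytic solution on $U$ with $\delta=0$. By [15], the domain of any definable function on an open set is covered, up to a null set, by finitely many regions on which it is given by a scheme.

A *program* for $f$ consists of finitely many schemes, with $N$ equations in total, and a definable selection rule. Its constants may be definable functions of $\varepsilon$. For almost every $a$, all small $\varepsilon>0$ and all $\delta\in[-\varepsilon,\varepsilon]^N$, the rule selects one scheme and a regular solution of it. This covers comparisons, brackets, precision-dependent thresholds and approximate formulas such as Taylor polynomials of fixed degree. The *error* of the program is

$$E(a)=\lim_{\varepsilon\to0^+}\ \varepsilon^{-1}\sup_{\delta}|\hat f(a,\varepsilon,\delta)-f(a)|\ \in[0,\infty]. \tag{3}$$

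The program is *stable* if $E\le C\kappa$ almost everywhere, where

$$\kappa=|f|+\sum_i|a_i\,\partial_if|. \tag{4}$$

A uniform bound $|\hat f-f|\le C\kappa\varepsilon$ implies stability, so our negative results exclude such bounds as well.

At a regular solution, let $\lambda_e$ be the entries of the output row of the inverse Jacobian of the residuals $z_e-(1+\delta_e)g_e(x_e)$. The implicit function theorem gives $\partial\hat f/\partial\delta_e=\lambda_eg_e(x_e)$. Moreover, if each variable $w$ is assigned an increment $\dot w$, with zero increments for the constants, then

$$\dot{\hat f}-\sum_i\frac{\partial\hat f}{\partial a_i}\,\dot a_i=\sum_e\lambda_e\Big(\dot z_e-(1+\delta_e)\nabla g_e(x_e)^T\dot x_e\Big). \tag{5}$$

This is an identity of linear algebra, and it holds for arbitrary increments.

### 2.2 The invariant

Let $\mathcal M$ be the fraction field of the analytic functions on a region $U$. Let $\Omega_{\mathcal M/\mathbb R}$ be its space of Kähler differentials, in which $d$ obeys the sum and product rules but not the chain rule for $\exp$. For analytic $y$ put

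$$\omega(y)=d(e^y)/e^y-dy.$$

The map $\omega$ is $\mathbb Q$-linear and vanishes on constants. Call analytic functions *independent* if no nontrivial rational combination of them is constant. The following lemma is due to Ax [1].

**Lemma 2.1.** *If $y_1,\dots,y_d$ are independent, then $da_1,\dots,da_n,\omega(y_1),\dots,\omega(y_d)$ are linearly independent over $\mathcal M$.*

*Proof.* Pairing a linear relation with $\partial_i$ shows that the coefficient of $da_i$ is zero. Take a shortest relation $\sum c_j\omega(y_j)=0$ with one coefficient equal to 1. The Lie derivative along $\partial_i$ annihilates each $\omega(y_j)$, so minimality makes all $c_j$ constant.

Write $c_j=\sum_l n_{jl}\beta_l$ with integers $n_{jl}$ and $\mathbb Q$-linearly independent reals $\beta_l$. For $v_l=\exp(\sum_jn_{jl}y_j)$ we get $\sum_l\beta_l\,dv_l/v_l=d(\sum_j c_jy_j)$. By [20, Proposition 4], such an identity forces every $v_l$ to be algebraic over $\mathbb R$, hence constant. This contradicts independence. □

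Let $f$ be given by a scheme on $U$. Taking $\delta=0$ and $\dot w=dw$ in (5) gives

$$df-\sum_i\partial_if\,da_i=\sum_{e\ \text{remainder}}\lambda_e\exp(x_e)\,\omega(x_e)-\sum_{e\ \text{logarithm}}\lambda_e\,\omega(z_e). \tag{6}$$

We call the arguments of $\omega$ in (6) the *exponents* of the scheme. Choose a maximal independent family $y_1,\dots,y_d$ among them, write the right side as $\sum c_j\omega(y_j)$, and set

$$\theta(f)=\sum_{j=1}^d c_j\otimes y_j\ \in\ \mathcal M\otimes_{\mathbb Q}(\mathcal M/\mathbb R). \tag{7}$$

By Lemma 2.1, this tensor does not depend on the scheme. It is easy to compute, because $\theta$ obeys the sum and product rules, vanishes on inputs and constants, and satisfies

$$\theta(e^f)=e^f\theta(f)+e^f\otimes f. \tag{8}$$

## 3 The stability criterion

Let $\psi(z)=\min(|z|,|z|^k)$, which is $|z|$ for the library of order 1. A *dictionary* $\mathcal H$ is a finite set of functions $\ell=m_\ell^Ty-\gamma_\ell$, with real $\gamma_\ell$ and nonzero slopes $m_\ell\in\mathbb Q^d$ that span $\mathbb Q^d$. It measures the size of the tensor (7) through the linear program

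$$\tau_{\mathcal H}(a)=\min\Big\{\sum_{\ell\in\mathcal H}|b_\ell|\,\psi(\ell(a))\ \Big|\ \sum_{\ell\in\mathcal H}b_\ell m_\ell=c(a)\Big\}. \tag{9}$$

**Theorem 3.1.** *Let $f$ be given by a scheme on a region $U$, and let all schemes and programs use the library of order $k$.*

1. *For every program for $f$, there are a dictionary $\mathcal H$ and a constant $C$ such that $\tau_{\mathcal H}\le C(\kappa+E)$ almost everywhere.*
2. *For every dictionary $\mathcal H$, there are a program and a constant $C$ such that $E\le C(\kappa+\tau_{\mathcal H})$ almost everywhere. This program solves the given scheme and then uses only explicit operations and comparisons, with constants independent of $\varepsilon$.*

*In particular, $f$ has a stable program if and only if $\tau_{\mathcal H}\le C\kappa$ almost everywhere for some $\mathcal H$ and $C$.*

*Proof.* For the first statement, apply Lemma 4.4 on each region of Theorem 4.3 and take the union of the dictionaries. The second follows from Theorem 5.3. □

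If $d=0$, then $\tau_{\mathcal H}=0$ and a stable program always exists. If $d=1$, then $\tau_{\mathcal H}$ is comparable to

$$|c|\,\psi(\mathrm{dist}(y,\Gamma)),\qquad \Gamma=\{\gamma_\ell/m_\ell\mid \ell\in\mathcal H\}. \tag{10}$$

For functions of one input, the best dictionary near an endpoint can be identified.

**Corollary 3.2.** *Let $U$ be an interval and let $a$ tend to one of its endpoints. The $y_j$ in (7) can be replaced by rational combinations plus constants so that*

$$y_j=O(|m^Ty-\gamma|)\quad\text{for all } \gamma\in\mathbb R \text{ and } m\in\mathbb Q^d \text{ with } m_j\ne0. \tag{11}$$

*For such a choice, the least order of magnitude of $\kappa+E$ over all programs is $\kappa+\sum_j|c_j|\psi(y_j)$.*

*Proof.* For $m\in\mathbb Q^d$, subtract from $m^Ty$ its limit if that limit is finite. The result has the least order of magnitude among the functions $m^Ty-\gamma$. These orders filter $\mathbb Q^d$ by a finite chain of subspaces, and a basis adapted to the chain gives (11). For any dictionary and any feasible point of (9),

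$$|c_j|\psi(y_j)\le\sum_\ell|b_\ell|\,|m_{\ell j}|\,\psi(y_j)\le C\sum_\ell|b_\ell|\psi(\ell).$$

Thus $\{y_1,\dots,y_d\}$ is an optimal dictionary up to a constant, and Theorem 3.1 applies. □

This settles the examples of the introduction.

- For $f=R_m(a)/a^m$ we have $\theta(f)=a^{-m}e^a\otimes a$, and $\kappa\asymp1$ as $a\to0^+$. A stable program exists there exactly when $m\le k$.
- For $f=a^\alpha$ with $\alpha$ irrational, $\theta(f)=f\otimes\alpha\log a-\alpha f\otimes\log a$. These exponents satisfy (11) as $a\to\infty$. Hence the least possible error is $E\asymp\kappa\log a$, for every $k$.

## 4 The lower bound

Two difficulties must be overcome. A program with constants depending on $\varepsilon$ need not be an exact formula for $f$, so the invariance of $\theta$ does not apply to it directly. In addition, part of the error arises in the arithmetic that prepares an exponent, and (6) does not record this part. We handle both with derivations of the field of real numbers.

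### 4.1 Derivations of numbers and germs

For a derivation $D$ of a field closed under $\exp$, define the $\mathbb Q$-linear map

$$\chi_D(w)=D(e^w)/e^w-Dw.$$

**Lemma 4.1.** *Let $y_1,\dots,y_d$ be independent on a region, and let $F\subset\mathbb R$ be a countable field. For almost every point $a$, the numbers $\chi_{D_0}(y_j(a))$ can be prescribed arbitrarily by a derivation $D_0$ of $\mathbb R$ that vanishes on $F$ and on the coordinates of $a$.*

*Proof.* The subfield of $\mathcal M$ generated over $F$ by the inputs, the $y_j$ and the $e^{y_j}$ is countable. Evaluation at almost every point therefore embeds it in $\mathbb R$. By Lemma 2.1, it has derivations over $F$ dual to the forms $da_i,\omega(y_j)$. Transport these by the embedding, extend them to $\mathbb R$, and take real linear combinations. □

Let $\mathbb T$ be the field of logarithmic-exponential series in a positive infinitesimal $\varepsilon$. It is an elementary extension of the real exponential field [7, 8]. Evaluation at $\varepsilon$ thus embeds the definable germs at $0^+$ in $\mathbb T$, preserving order and exponentials. Write $w^\circ\in\mathbb R$ for the constant term of $w\in\mathbb T$. For a germ with a finite limit, this is the limit.

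**Lemma 4.2.** *Every finite subset of $\mathbb T$ lies in a subfield $L\supset\mathbb R(\varepsilon)$, closed under $\exp$, with the following property. Each derivation $D_0$ of $\mathbb R$ extends to a derivation $D$ of $L$ that maps infinitesimals to infinitesimals and satisfies*

$$D\varepsilon=0,\qquad \chi_D(w)=\chi_{D_0}(w^\circ)\quad(w\in L). \tag{12}$$

*Proof.* We recall the construction in [8]. The field $\mathbb T$ is an increasing union of fields $L$, one for each iterated logarithm $X$ of $1/\varepsilon$. Each $L$ is a union of Hahn series fields

$$L_0=\mathbb R((X^{\mathbb R})),\qquad L_{j+1}=L_j((e^{A_j})).$$

Here $A_j$ consists of the elements of $L_j$ whose monomials, over the preceding coefficient field, all exceed 1. Every $w\in L_j$ has the form

$$w=\alpha_j+\dots+\alpha_0+w^\circ+\beta_0+\dots+\beta_j,$$

where $\alpha_i\in A_i$ and the monomials of $\beta_i\in L_i$ are all less than 1. The exponential of $\alpha_i$ is a monomial of $L_{i+1}$, and that of $\beta_i$ is given by the Taylor series.

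Define $D$ recursively by

$$D\sum_\nu c_\nu X^\nu=\sum_\nu(D_0c_\nu)X^\nu,\qquad D\sum_\alpha f_\alpha e^\alpha=\sum_\alpha(Df_\alpha+f_\alpha D\alpha)e^\alpha .$$

This is a derivation because $\alpha\mapsto D\alpha$ is additive. It does not enlarge supports over the preceding coefficient field, so by induction it preserves infinitesimals.

By definition $\chi_D(\alpha_i)=0$. Also $\chi_D(\beta_i)=0$, since each monomial occurs in only finitely many terms of the Taylor series and $D$ can be applied termwise. This proves the second identity in (12). Finally, $DX=0$, and $X$ and its iterated exponentials have zero constant term. Hence $D(1/\varepsilon)=0$. □

### 4.2 From programs to dictionaries

**Theorem 4.3.** *Let $f$ be given by a scheme, and consider any program for $f$. Up to a null set, the set where $E<\infty$ is covered by finitely many regions, on each of which there are analytic functions $\bar b_i,\bar\eta_i$ with*

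$$\theta(f)=\sum_i\bar b_i\otimes\bar\eta_i,\qquad \sum_i|\bar b_i|\,\psi(\bar\eta_i)\le C(\kappa+E).$$

*Proof.* We may work on a region where $E$ is finite. The proof has four steps.

*(i) Choice of rounding errors.* For $\sigma\in(-1,1)^N$ put

$$G(a,\sigma,\varepsilon)=\frac{\hat f(a,\varepsilon,\varepsilon\sigma)-f(a)}{\varepsilon},\qquad G_0=\lim_{\varepsilon\to0^+}G,$$

so that $|G_0|\le E(a)$. By cell decomposition, every $(a,\sigma)$ outside a definable null set $Z$ has a neighborhood $B$ with the following properties. On some $B\times(0,\varepsilon_0)$ the program uses one continuous solution of one scheme. The first partial derivatives of $G$ in $(a,\sigma)$ are monotone in $\varepsilon$, and their limits in $[-\infty,\infty]$ are continuous on $B$. By Dini's theorem they converge locally uniformly. Since $G$ converges, the limits are finite and equal the partial derivatives of $G_0$.

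By uniform finiteness, $G_0$ has at most $M$ intervals of monotonicity on each line parallel to a $\sigma$-axis, for a fixed $M$. The mean of $|\partial G_0/\partial\sigma_e|$ over the cube is therefore at most $ME(a)$. For almost every $a$ we can thus choose $\sigma(a)$ definably, with $(a,\sigma(a))\notin Z$, so that along $\delta=\varepsilon\sigma(a)$,

$$\hat f\to f,\qquad \frac{\partial\hat f}{\partial a_i}\to\partial_if,\qquad \lim_{\varepsilon\to0^+}\sum_e|\lambda_eg_e(x_e)|\le NME(a). \tag{13}$$

Fix such an $a$. All variables and multipliers are now definable germs in $\varepsilon$.

*(ii) An identity between germs.* Let $F\subset\mathbb R$ be a countable field closed under $\exp$, chosen independently of $a$. Let $D_0$ be a derivation of $\mathbb R$ vanishing on $F$ and on the $a_i$. Extend it by Lemma 4.2, and write $\chi=\chi_D$.

For small $\varepsilon$, each program constant $\gamma(\varepsilon)$ is given by a scheme with input $\varepsilon$. Let $F$ contain the constant terms of all variables of these schemes. Then $\chi$ vanishes on those variables by (12). Applying $D$ to their equations gives a nonsingular homogeneous linear system. Hence $D\gamma=\chi(\gamma)=0$.

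We may therefore use the increments

$$\dot w=Dw+\chi(w)$$

in (5). Its $e$-th bracket becomes $g_e(x_e)D\delta_e+\chi(z_e)+(1+\delta_e)S_e$, where

$$S_e=D(g_e(x_e))-\nabla g_e(x_e)^T\big(Dx_e+\chi(x_e)\big).$$

Direct calculation gives the following values.

| $g_e$ | $S_e$ |
|---|---|
| $x\pm x'$ | $-\chi(x\pm x')$ |
| $xx'$ | $-x'\chi(x)-x\chi(x')$ |
| $x/x'$ | $-\chi(x)/x'+x\chi(x')/x'^2$ |
| $\sqrt x$ | $-\chi(x)/(2\sqrt x)$ |
| $R_j(x)$ | $\big(\sum_{i<j-1}x^i/i!\big)\chi(x)$ |
| $\log X$, where $X=x$ or $1+x$ | $-\chi(\log X)-\chi(X)/X$ |

Each $S_e$ is a sum of terms $b\,\chi(\eta)$ with $|b|\psi(\eta)\le C|g_e(x_e)|$. This is immediate in the first four rows. In the fifth, the term vanishes for $j\le1$. For $2\le j\le k$, the only real zero of $R_j$ is the origin, it has order $j$, and $|R_j(x)|\ge|x|^{j-1}/C$ for $|x|\ge1$. In the last row, use either $\chi(X)$ or the equal number $\chi(X-1)$, together with $\min(1,|X-1|/X)\le2|\log X|$.

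Consequently (5) takes the form

$$D\hat f=\sum_e\lambda_eg_e(x_e)\,D\delta_e+\sum_ib_i\,\chi(\eta_i), \tag{14}$$

where

$$\sum_i|b_i|\psi(\eta_i)\le|\hat f|+\sum_i\Big|a_i\frac{\partial\hat f}{\partial a_i}\Big|+C\sum_e|\lambda_eg_e(x_e)|. \tag{15}$$

The $b_i$ and $\eta_i$ are definable functions of $(a,\varepsilon)$ that do not depend on $F$ or $D_0$.

*(iii) Passage to the limit.* By (13), the right side of (15) has a limit of at most $C(\kappa+E)$. The first sum in (14) is infinitesimal, and so is $D\hat f-D_0(f(a))$. For the remaining terms there are three cases.

- If $\eta_i\to0$, then $\chi(\eta_i)=0$ by (12), however large $b_i$ may be.
- If $|\eta_i|\to\infty$, then $b_i\to0$ by (15), while $\chi(\eta_i)$ is a real number.
- If $\eta_i$ has a finite nonzero limit $\bar\eta_i$, then $b_i$ has a finite limit $\bar b_i$.

Keeping only the indices of the third kind, we obtain

$$D_0(f(a))=\sum_i\bar b_i(a)\,\chi_{D_0}(\bar\eta_i(a)),\qquad\sum_i|\bar b_i|\psi(\bar\eta_i)\le C(\kappa+E). \tag{16}$$

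Up to a null set, the inputs split into finitely many regions on which the list of terms is fixed and all $\bar b_i,\bar\eta_i$ are analytic.

*(iv) Comparison with the given scheme.* On one such region, let $W$ be the rational span of the $\bar\eta_i$ and the exponents of the scheme giving $f$. Let $F$ also contain the constants of that scheme and the countable set $W\cap\mathbb R$. Applying (5) to that scheme with $\dot w=D_0(w(a))$ gives

$$D_0(f(a))=\sum_jc_j(a)\,\chi_{D_0}(y_j(a)).$$

By Lemma 4.1, for almost every $a$ the map $w\mapsto\chi_{D_0}(w(a))$ can be any $\mathbb Q$-linear map from $W/(W\cap\mathbb R)$ to $\mathbb R$. Comparison with (16) shows that $\sum c_j\otimes y_j$ and $\sum\bar b_i\otimes\bar\eta_i$ have the same coefficients in a basis of this quotient. This holds almost everywhere, and hence identically. □

The functions $\bar\eta_i$ may be unrelated to the exponents of $f$. The next lemma shows that nothing is gained from this freedom.

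**Lemma 4.4.** *Suppose that $\sum c_j\otimes y_j=\sum b_i\otimes\eta_i$ on a region, with analytic entries and independent $y_j$. Then $\tau_{\mathcal H}\le C\sum|b_i|\psi(\eta_i)$ there, for some dictionary $\mathcal H$.*

*Proof.* Let $W$ be the rational span of the $y_j$ and $\eta_i$, and let $W_0=W\cap(\mathbb R+\sum_j\mathbb Qy_j)$. Fix an ultrafilter on the region. Write $w'\preceq w$ if $|w'|\le C|w|$ on one of its sets, for some $C$.

The subspaces $\{w'\in W\mid w'\preceq w\}$ form a finite chain. By extending bases along the chain, choose a complement of $W_0$ such that the corresponding projection $\pi:W\to W_0$ preserves every member of the chain. Then $|\pi\eta_i|\le C|\eta_i|$ for all $i$ on a set in the ultrafilter.

Write $\pi\eta_i=m_i^Ty-\gamma_i$. Since $\pi$ fixes the $y_j$ and the constants in $W$, applying it to the second factors gives $c=\sum b_im_i$. The functions $\pi\eta_i$ with $m_i\ne0$, together with the $y_j$, therefore form a dictionary satisfying the claim on that set.

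Every ultrafilter contains a set obtained in this way, so finitely many of these sets cover the region. Take the union of their dictionaries. □

## 5 Correction techniques

To attain the bound, we accept an inaccurate first result and correct it using the residuals of redundant equations. The equations must be chosen so that the rounding errors in their residuals are harmless. This is made possible by the next lemma, a form of the torsion-freeness of logarithmic differentials; compare [10, Section 6.5].

Let $K$ be a finitely generated extension of $\mathbb R$. Introduce a formal symbol $[w]$ for each $w\in K\setminus\mathbb R$, and put $[w]=0$ for $w\in\mathbb R$. The symbol stands for the relative error in a computed value of $w$.

**Lemma 5.1.** *Let $\mathcal O\supset\mathbb R$ be a valuation ring of $K$. Suppose that $\beta_l\in\mathcal O$ and $\sum_l\beta_l\,dw_l/w_l=0$ in $\Omega_{K/\mathbb R}$. Then $\sum_l\beta_l[w_l]$ is an $\mathcal O$-linear combination of expressions*

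$$[xx']-[x]-[x']\quad(x,x'\in K^\times),\qquad (x+x')[x+x']-x[x]-x'[x']\quad(x,x'\in\mathcal O). \tag{17}$$

*Proof.* Let $P$ be the free $\mathcal O$-module on the symbols modulo (17). By resolution of singularities [12], $K$ has a smooth projective model on which the zeros and poles of the $w_l$ lie in a divisor with simple normal crossings. Let $A\subset\mathcal O$ be the local ring at the center of $\mathcal O$. There are $t_1,\dots,t_p\in A$ such that the $dt_i$ form a basis of $\Omega_{A/\mathbb R}$, and each $w_l$ is a unit of $A$ times a Laurent monomial in the $t_i$.

By (17), the map $x\mapsto x[x]$ is an $\mathbb R$-derivation from $A$ to $P$. Its values therefore lie in $\sum_iA\,t_i[t_i]$. It follows that $[x]\in\sum_iA[t_i]$ for every unit $x$, and hence also for $x=w_l$. Thus $\sum\beta_l[w_l]=\sum\beta_i'[t_i]$ in $P$ for some $\beta_i'\in\mathcal O$. The map $[w]\mapsto dw/w$ respects (17) and gives $\sum\beta'_i\,dt_i/t_i=0$. Hence all $\beta_i'$ vanish. □

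Now let $f\ne0$ be given by a scheme on $U$, and fix a dictionary $\mathcal H$. Let $K\subset\mathcal M$ be generated over $\mathbb R$ by the variables of the scheme and the functions $e^\ell$, $\ell\in\mathcal H$. It contains the $\partial_if$ and the $c_j$, and (6) holds in $\Omega_{K/\mathbb R}$.

A library equation $z=g(x)$ that holds identically between elements of $K$ has the linearization

$$\Lambda=z[z]-\sum_\nu x_\nu\,\partial_\nu g(x)\,[x_\nu].$$

A *correction* is a finite list of such equations, with multipliers $\mu_e\in K$, for which

$$f[f]-\sum_ia_i\,\partial_if\,[a_i]=\sum_e\mu_e\Lambda_e. \tag{18}$$

Its *cost* is the function $\sum_e|\mu_ez_e|$.

**Lemma 5.2.** *There are finitely many corrections whose least cost is at most $C(\kappa+\tau_{\mathcal H})$ almost everywhere on $U$.*

*Proof.* Fix an ultrafilter on $U$ that contains the complements of all null sets. It orders $K$, and the elements bounded on one of its sets form a valuation ring $\mathcal O$. On some set in the ultrafilter, one basic solution of (9) is optimal. It uses functions $\ell_1,\dots,\ell_d\in\mathcal H$ and coefficients $b_j\in K$. On a smaller such set, $\kappa+\tau_{\mathcal H}$ equals a positive element $B$ of $K$.

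If $\ell_j\in\mathcal O$, take the equation $z_j=R_k(\ell_j)$. Otherwise take $z_j=\exp(\ell_j)$. Put $\mu_j=b_je^{-\ell_j}$. In both cases $[w]\mapsto dw/w$ sends $\mu_j\Lambda_j$ to $b_j\omega(\ell_j)$. The two coefficients of $\mu_j\Lambda_j$ are $O(|b_j||\ell_j|^k)$ in the first case, and they are $b_j$ and $-b_j\ell_j$ in the second. So they lie in $B\mathcal O$. In particular, $\mu_jz_j\in B\mathcal O$.

The expression

$$f[f]-\sum_ia_i\,\partial_if\,[a_i]-\sum_j\mu_j\Lambda_j$$

thus has coefficients in $B\mathcal O$, and it maps to zero by (6). By Lemma 5.1 it is a combination of the expressions (17) with coefficients in $B\mathcal O$. Those expressions are $\Lambda/z$ for a product $z=xx'$, and $\Lambda$ for a sum $z=x+x'\in\mathcal O$. We have therefore obtained (18) with every $\mu_ez_e$ in $B\mathcal O$. The cost is at most $C(\kappa+\tau_{\mathcal H})$ on a set in the ultrafilter.

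Finitely many sets of this kind cover $U$ up to a null set. Otherwise their complements, together with the complements of null sets, would extend to an ultrafilter containing none of them. □

The corrections are used as follows.

> **Algorithm 1:** Corrected evaluation of $f$
>
> **Data:** $a\in U$. **Result:** an approximation of $f(a)$.
>
> 1. Solve the given scheme, and evaluate $e^\ell$ for $\ell\in\mathcal H$.
> 2. Compute each element of $K$ occurring in the corrections once, by any fixed rational formula. Inputs and constants are used as they are.
> 3. Select a correction of least computed cost.
> 4. Using the computed values, form the sum $\sum_e\mu_e\big(z_e-g_e(x_e)\big)$ and subtract it from the computed $f$.

**Theorem 5.3.** *Algorithm 1 satisfies $E\le C(\kappa+\tau_{\mathcal H})$ almost everywhere.*

*Proof.* Outside a null set, all formulas in step 2 are defined and all nonzero elements involved have nonzero values. Fix such an input. Each computed value has the form $w(1+\zeta_w)$ with $\zeta_w=O(\varepsilon)$, and $\zeta_w=0$ for inputs and constants. For small $\varepsilon$, step 3 selects a correction of least true cost.

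Let $\Lambda_e(\zeta)$ result from substituting $\zeta_w$ for $[w]$. The $e$-th computed residual is $\Lambda_e(\zeta)-\delta_ez_e+O(\varepsilon^2)$, where $\delta_e$ is the rounding error in evaluating $g_e$. The residuals are $O(\varepsilon)$, so errors in the multipliers and in forming the sum contribute only $O(\varepsilon^2)$. With $\delta_0$ denoting the error of the final subtraction, the output differs from $f$ by

$$f\zeta_f-\sum_e\mu_e\Lambda_e(\zeta)+\sum_e\mu_ez_e\delta_e+f\delta_0+O(\varepsilon^2).$$

The first two terms cancel by (18). Hence $E\le|f|+\sum_e|\mu_ez_e|$, and Lemma 5.2 completes the proof. □

The argument only requires step 1 to be accurate to $O(\varepsilon)$ at each fixed input. In particular, the roots found there may themselves be rounded.

## 6 Projection problems

### 6.1 The exponential cone

Let $\mathcal F$ be the set of points not covered by the closed-form rules of [9, Theorem 3.1]. Those rules only copy entries or replace them by zero. By [9, Section 4], the points $v_0=v_p+v_d\in\mathcal F$, and their projections onto $K_{\exp}$ and its polar, are parametrized by

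$$v_p=p\,(Y,1,\rho),\qquad v_d=q\,(-Y^{-1},1-\rho,1),\qquad Y=e^\rho,$$

with $p,q>0$ and $\rho\in\mathbb R$. At the root, differentiation of (1) gives

$$(\rho^2-\rho+1)\,h'(\rho)=p\big((\rho^2-2\rho+2)Y+Y^{-1}\big)+q\big(Y+(\rho^2+1)Y^{-1}\big)>0.$$

So these formulas form a regular scheme on the region $\mathcal F$, with the single independent exponent $\rho$.

**Theorem 6.1.** *Each of the six components $f$ of $(v_p,v_d)$ has $\theta(f)=c\otimes\rho$ on $\mathcal F$, with $|c|\,|\rho-\tfrac12|\le2\kappa$. Hence all six have stable programs in the library of order 1, using one root of $h$.*

*Proof.* The functions $p,q,\rho,Y$ are algebraically independent. A derivation $D$ of the field they generate can therefore be prescribed freely on them.

For $\rho\ge\frac12$, take $D(p,q,\rho,Y)=(p,\,0,\,\rho-1,\,-Y/2)$. Then

$$Dv_p=\big(\tfrac12t_p,\ s_p,\ (2\rho-1)p\big),\qquad Dv_d=\big(\tfrac12t_d,\ s_d,\ 0\big),$$

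where $0\le(2\rho-1)p\le2r_p\le2r_0$.

For $\rho\le\frac12$, take $D(p,q,\rho,Y)=(0,\,q,\,\rho,\,Y/2)$. Then

$$Dv_p=\big(\tfrac12t_p,\ 0,\ r_p\big),\qquad Dv_d=\big(\tfrac12t_d,\ (1-2\rho)q,\ r_d\big),$$

where $0\le(1-2\rho)q\le2s_d\le2s_0$.

In both cases $|Dw|\le2|w|$ for every component $w$ of $v_p$, $v_d$ and $v_0$, and $DY/Y-D\rho=\frac12-\rho$. Pairing the identity $df-\sum\partial_if\,da_i=c\,\omega(\rho)$ with $D$ gives the inequality. Now apply Theorem 3.1 with $\mathcal H=\{\rho-\frac12\}$. □

### 6.2 Cones without a stable projection

Let $T_{2k}$ be the Taylor polynomial of $\exp$ of degree $2k$. It is convex, since its second derivative is a Taylor polynomial of even degree and hence positive. Consider the closed convex cone

$$Q_k=\mathrm{cl}\big\{(t,s,r,x)\in\mathbb R^4\ \big|\ s>0,\ \ t\ge se^{r/s},\ \ t\ge sT_{2k}(r/s)+x^2/s\big\}.$$

For $k=1$, the last inequality is the rotated quadratic cone constraint $2s(t-s-r)\ge r^2+2x^2$.

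Both inequalities are active at the points

$$v=s\,(e^\rho,1,\rho,\xi),\qquad \xi=\sqrt{R_{2k+1}(\rho)},\qquad 1<s<2,\quad0<\rho<1.$$

Let $n_1,n_2$ be the gradients there of $se^{r/s}-t$ and $sT_{2k}(r/s)+x^2/s-t$. They are linearly independent because $\xi>0$. Let $V$ consist of the points $v_0=v+\alpha n_1+\beta n_2$ with $0<\alpha,\beta<1$.

The projection of $v_0$ onto $Q_k$ is $v$, so the parametrization of $V$ by $(s,\rho,\alpha,\beta)$ is injective. By invariance of domain, $V$ is a bounded region. Since projection is nonexpansive, each component has $\kappa\le2\|v_0\|_2\le C$ almost everywhere on $V$.

**Theorem 6.2.** *Take any programs, in the library of order $k$, for the components of the projection onto $Q_k$. Let $E$ be the largest of their errors. Then*

$$E\ge\rho^{-1/2}/C$$

*at almost every point of $V$ with $\rho$ sufficiently small. In particular, no bound $E\le C\|v_0\|_2$ holds almost everywhere.*

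*Proof.* The projection is definable, so we may work on finitely many subregions on which its components are given by schemes. Those with $E=\infty$ need no argument. Applying $\theta$ to $\xi^2=R_{2k+1}(\rho)$ and using (8) gives

$$e^\rho\otimes\rho=2\xi\,\theta(\xi)-R_{2k}(\rho)\,\theta(\rho).$$

Here $\xi=x/s$ and $\rho=r/s$ in terms of the components of the projection. Both $\xi$ and $R_{2k}(\rho)$ are $O(\rho^{k+1/2})$. Thus $1\otimes\rho$ is a combination of $\theta(s),\theta(r),\theta(x)$ with coefficients $O(\rho^{k+1/2})$.

Insert the representations of Theorem 4.3. On finitely many smaller regions we obtain

$$1\otimes\rho=\sum_i b_i\otimes\eta_i,\qquad\sum_i|b_i|\psi(\eta_i)\le C\rho^{k+1/2}(1+E).$$

By Lemma 4.4 and (10), there is a finite set $\Gamma$ such that

$$\psi(\mathrm{dist}(\rho,\Gamma))\le C\rho^{k+1/2}(1+E)$$

almost everywhere. For small $\rho$, the left side is at least $\rho^k$. □

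The conclusion survives two changes to the model.

First, leave the constants of a program as free parameters, with a selection rule definable in them, and tune them arbitrarily for each $\varepsilon$. The worst-case error on $V$, divided by $\varepsilon$, still tends to infinity. Otherwise, for some $C$, the definable set of those $\varepsilon$ for which some constants achieve error $C\varepsilon$ would accumulate at zero. It would then contain an interval $(0,\varepsilon_0)$, and definable choice would give a program contradicting Theorem 6.2.

Second, suppose that arithmetic and square roots are exact, and that the exponents of the program stay bounded as $\varepsilon\to0$ at each fixed input. Use the increments $\dot w=Dw$ in the proof of Theorem 4.3. The table then has only the entries $e^x\chi(x)$ for remainders and $-\chi(\log X)$ for logarithms. These satisfy the required bound with $\min(1,|\eta|^k)$ in place of $\psi(\eta)$, and the case $|\eta_i|\to\infty$ does not occur. The proofs of Lemma 4.4 and Theorem 6.2 apply unchanged with this weight.

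## 7 Conclusion

For programs of fixed size in the libraries considered here, first-order stability is decided by the condition number and one tensor. The criterion shows that the univariate reduction of [9] loses nothing in this respect. It also shows that stable projection is not preserved by intersection with a quadratic cone. Adding finitely many Taylor remainders to the library does not restore it for all the cones $Q_k$.

The results have limits. The lower bound concerns the standard relative error model. It does not cover bit-level techniques, further primitives such as an accurate power function, or series whose length grows with the precision. The upper bound is a first-order statement at almost every input, and its $O(\varepsilon^2)$ remainder is not shown to be uniform in the input. Whether the same criterion gives a uniform bound remains open. Finally, the corrections are obtained by compactness, and we give no bound on their size. An efficient way to find them would make Algorithm 1 a practical rewriting tool.
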